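# Representation Dimension Thresholds for Causal Mediation Analysis under Essential Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give identification conditions for mediation analysis in randomized experiments that use neither sequential ignorability, nor "No Essential Heterogeneity" (NEH), nor an excluded instrument. The mediator is assumed to be an individual-specific affine function of a continuously distributed $r$-dimensional covariate representation. Its coefficients are light-tailed and independent of the covariates, and its slopes are polynomials in $q$ latent variables. Covariates may have any additive effect on the outcome, but modify effects and confounding only through $s$ unknown linear combinations of the representation.

For polynomial response curves of unknown degree, we find a necessary and sufficient condition for identification of the conditional mean potential outcomes. Generic slope maps of sufficiently high degree, on a bounded latent domain, fall into three regimes. If $r\le q+2s$, even linear direct and indirect effects are not identified. If $r\ge q+2s+1$, polynomial curves are identified. If $r\ge q+2s+2$, so are locally Lipschitz curves of polynomial growth, provided the representation has a positive density and the latent density is generic. Neither threshold can be lowered. For generic latent densities, the representation need not be known. In a linear two-dimensional case, a bias-corrected G-estimator is root-$n$ normal under product-rate conditions.

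## 1 Introduction

Randomized experiments are often used to ask how a treatment works. A rehabilitation programme, for example, may reduce pain directly, or by getting patients to exercise. The amount of exercise is not randomized, and unmeasured traits can affect both exercise and pain. Sequential ignorability (Imai et al., 2010) then fails. A second difficulty is that the patients who respond most to the programme may be those whom exercise helps most. Such selection on gains is called essential heterogeneity (Heckman et al., 2006).

G-estimation addresses the first difficulty by using treatment-by-covariate interactions as instruments. Ten Have et al. (2007) assumed rank preservation. Small (2012) and Zheng and Zhou (2015) allowed individual effects to vary, while excluding selection on gains. Faleh et al. (2026) learn the G-estimation weights with TARNet (Shalit et al., 2017), and show that a better representation gives a more precise estimator, called UNIT. In their simulations with essential heterogeneity, however, every learner converges to the same wrong value.

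Econometric work indicates why this bias is hard to remove. Control functions allow selection on gains, but use a valid instrument and a scalar first-stage unobservable (Florens et al., 2008; Imbens and Newey, 2009; Masten and Torgovitsky, 2014). They generally fail with random first-stage coefficients (Kasy, 2011). With random coefficients in both equations of a linear model, the law of the endogenous slope is identified (Masten, 2018), but the means of the other outcome coefficients generally are not (Hoderlein et al., 2017). In mediation analysis, one of those means is the direct effect. Gautier and Hoderlein (2015) obtain positive results for a binary endogenous variable and valid instruments.

We start from the setting that motivates UNIT, in which covariates act on the mediator in a more complex way than they modify its effect. We keep the shared representation and give each individual their own affine head. A sufficient gap in complexity between the two equations then identifies the causal effects.

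**Contributions.** All results assume the mediator and outcome models of Section 2.

1. For polynomial response curves, we characterize the first stages that identify the mean potential outcomes (Theorem 1).
2. For generic slope maps of high degree, we obtain the sharp threshold $r\ge q+2s+1$. One further dimension allows nonparametric curves, under full support and a generic latent density (Theorem 2).
3. Under a generic condition on mediator moments, these conclusions hold when the representation is unknown (Theorem 3).
4. In a linear model covering the scenarios of Faleh et al. (2026), we estimate and remove the bias of G-estimation, under rate conditions on the learners (Proposition 1).

**Outline.** Section 2 sets out the model and Section 3 states the results. Section 4 applies them to the UNIT scenarios, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Causal Framework

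### 2.1 Model and potential outcomes

We observe covariates $X$, a treatment $T\in\{0,1\}$, a real mediator $M$ and a real outcome $Y$. Let $M(t)$ and $Y(t,m)$ be the potential mediator and outcome. We assume that $Y(t,m)$ is jointly measurable and that outcomes are integrable given $X$. Conditional expectations refer to regular conditional distributions. The target is
$$\mu(t,m,X)=\mathbb E[Y(t,m)\mid X],$$
which determines all average controlled direct and mediator effects.

We say there is *no interaction* if $Y(1,m)-Y(0,m)$ does not depend on $m$. In that case the natural direct effect given $X$ is $\mu(1,m,X)-\mu(0,m,X)$, and the natural indirect effect is the total effect minus this quantity.

### 2.2 Causal assumptions

**Assumption 1 (Individual heads).** There is a representation $Z=\Phi(X)\in\mathbb R^r$ with a Lebesgue density such that
$$M(t)=V_t+a_t^\top Z .$$
Each head $\alpha_t=(V_t,a_t)$ is independent of $X$, and $\mathbb E e^{c|\alpha_t|}<\infty$ for some $c>0$.

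**Assumption 2 (Consistency and randomization).** We have $M=M(T)$, $Y=Y(T,M)$ and $0<\Pr(T=1\mid X)<1$. Given $X$, treatment is independent of the heads and the potential outcomes.

**Assumption 3 (Limited modification by covariates).** There are functions $g,H_0,H_1$ and an $s\times r$ matrix $\Gamma$ such that, almost surely and for all $t,m$,
$$\mathbb E[Y(t,m)\mid X,\alpha_t]=g(X)+H_t(m,\alpha_t,\Gamma Z).$$
Each $H_t(m,\alpha,y)$ is locally Lipschitz in $m$. For some $K$ and $b$,
$$|H_t|+|\partial_mH_t|\le b(\alpha,y)(1+|m|)^K,\qquad \mathbb E\,b(\alpha_t,y)^2<\infty\ \text{ for every }y .$$

Only the bound $s\ge0$ is known to the analyst. Subject to the regularity conditions, Assumption 3 covers every equation
$$Y(t,m)=g(X)+h(t,m,U,\Gamma Z)$$
in which $(U,\alpha_0,\alpha_1)$ is independent of $X$. The confounder $U$ may have any dimension, may depend on the heads in any way, and may change the whole response curve. Since $g$ is unrestricted, no covariate is an excluded instrument.

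The last assumption describes the true first stage. It is not imposed on competing explanations of the data.

**Assumption 4 (Latent dimension of the slopes).** We have $a_t=A_t(W_t)$ for a polynomial map $A_t:\mathbb R^q\to\mathbb R^r$, with $q\ge1$. The pair $(V_t,W_t)$ has a continuous positive density $p_t$ on $\mathbb R\times\Omega$, where $\Omega\subset\mathbb R^q$ is open.

Thus $q$ counts only the latent variables that alter how covariates act on the mediator. Constant maps $A_t$ are allowed.

### 2.3 Two models

A *structure* is a specification satisfying Assumptions 1–3. We consider two classes of structures.

- In the *polynomial model*, $H_0$ and $H_1$ are polynomials in $m$ of unknown degree. The support of $Z$ may be arbitrarily small.
- In the *nonparametric model*, $H_0$ and $H_1$ are not further restricted, but the density of $Z$ is positive almost everywhere.

Two structures are *equivalent* if they give the same law to $(X,T,M,Y)$. A *first stage* consists of the law of $(X,T)$, the map $\Phi$ and the laws of the two heads.

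We call $\mu$ *identified* at a first stage if each structure in the model with that first stage has the same $\mu$ as every equivalent structure in the model with the same $\Phi$. It is identified *with $\Phi$ unknown* if the equivalent structure may use any representation, of any dimension.

## 3 Methods: Identification from the Representation

### 3.1 Polynomial response curves

Write $\partial A$ for the Jacobian of $A$, and $P_N$ for orthogonal projection onto a subspace $N$. Call a polynomial map $A$ *conical* if
$$A(w)\in\operatorname{range}\partial A(w)\quad\text{for almost every }w .$$
Informally, a typical individual then has neighbours whose slopes are slightly rescaled copies of their own. The zero map is conical.

**Theorem 1 (Exact condition).** *Under Assumption 4, $\mu$ is identified in the polynomial model if and only if, for every subspace $N\subset\mathbb R^r$ of codimension at most $2s$:*

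*(i) neither $P_NA_0$ nor $P_NA_1$ is conical;*

*(ii) $P_NA_0$ and $P_NA_1$ are not two parallel constant vectors.*

*If (i) fails, there are two equivalent structures, both linear in $m$ and without interaction, whose direct and indirect effects differ.*

For $s=0$, only $N=\mathbb R^r$ needs to be checked. A continuously distributed scalar slope is always conical, in agreement with the negative result of Hoderlein et al. (2017). Theorem 1 shows that this obstruction can disappear in higher dimensions. The factor two arises because two competing structures may use different matrices $\Gamma$, as in the analysis of invalid instruments by Kang et al. (2016).

### 3.2 The dimension thresholds

We use generic identification in the spirit of Allman et al. (2009). A statement holds *for generic $p_1$* if, for some finite order, it holds whenever the vector of moments of $(V_1,W_1)$ up to that order avoids a Lebesgue-null set. This set may depend on $A_1$. The attainable moment vectors form a convex set with nonempty interior, because densities can be mixed and can approximate any point mass in $\mathbb R\times\Omega$.

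**Theorem 2 (Three regimes).** *Let Assumption 4 hold with $\Omega$ bounded, and fix $d\ge2r^2+1$. For Lebesgue-almost every pair $(A_0,A_1)$ of polynomial maps of degree at most $d$:*

*(a) If $r\le q+2s$, direct and indirect effects are not identified, even for linear curves without interaction.*

*(b) If $r\ge q+2s+1$, then $\mu$ is identified in the polynomial model, for all $p_0,p_1$.*

*(c) If $r\ge q+2s+2$, then $\mu$ is identified in the nonparametric model, for all $p_0$ and generic $p_1$.*

*The threshold in (c) is sharp. If $r=q+2s+1$, identification in the nonparametric model fails on a nonempty open set of pairs $(A_0,A_1)$, for all $p_0,p_1$.*

The extra dimension in (c) has two roles. First, the direction of a slope vector now determines the vector. Second, the slopes satisfy a homogeneous polynomial equation. The corresponding differential operator annihilates every function of $a_t^\top z$, a standard device for ridge functions (Lin and Pinkus, 1993). This eliminates the unknown response curves and isolates $g$.

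### 3.3 An unknown representation

Consider the following condition on the true heads.

**Condition R.** For some $k_0$, with $t\in\{0,1\}$ and $1\le k\le k_0$:

(i) the map $\mathbf m(z)=\big(\mathbb E(V_t+a_t^\top z)^k\big)_{t,k}$ is injective on $\mathbb C^r$;

(ii) the polynomials $\mathbb E(a_t^\top z)^k$ have no common zero in $\mathbb C^r\setminus\{0\}$.

**Theorem 3 (Unknown representation).** *Under Condition R, the representation $\tilde Z$ of any equivalent structure satisfies $Z=c+L\tilde Z$ almost surely, for a constant vector $c$ and matrix $L$. The identification statements of Theorems 1 and 2 then hold with $\Phi$ unknown.*

*Condition R holds if $\mathbb Ea_0$ and $\mathbb Ea_1$ span $\mathbb R^r$. It also holds for generic $p_1$ in cases (b) and (c) of Theorem 2.*

Recovering $Z$ from mediator moments is analogous to recovering unknown view angles in tomography (Basu and Bresler, 2000).

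### 3.4 Bias-corrected G-estimation

Let $\mu_t(X)=\mathbb E[M\mid X,T=t]$, $\nu_t(X)=\mathbb E[Y\mid X,T=t]$ and $\tau_M=\mu_1-\mu_0$. Consider a structure with $s=0$, $Z=(\mu_0,\tau_M)$ and
$$M(t)=\mu_0(X)+L_t\,\tau_M(X)+V_t,\qquad Y(t,m)=Y(t,0)+Bm, \tag{1}$$
where $\mathbb EV_t=0$, $\mathbb EL_t=t$ and $\mathbb EB^2<\infty$. The direct effect is the constant $\theta_1=\mathbb E[Y(1,0)-Y(0,0)\mid X]$, and the mediator effect is $\theta_2=\mathbb EB$. Put
$$\delta_1=\operatorname{Cov}(B,V_1-V_0),\qquad \delta_2=\operatorname{Cov}(B,L_1-L_0).$$
Both vanish under NEH. With $C_t(X)=\operatorname{Cov}(Y,M\mid X,T=t)$, Appendix C shows that
$$\nu_1-\nu_0=(\theta_1+\delta_1)+(\theta_2+\delta_2)\tau_M, \tag{2}$$
$$C_1-C_0=c_1+c_2\tau_M+c_3\tau_M^2+\delta_1\mu_0+\delta_2\,\mu_0\tau_M \tag{3}$$
for some constants $c_1,c_2,c_3$.

By (2), G-estimation targets $\theta+\delta$ whichever relevant weight is used. By (3), the bias $\delta$ can be read from the conditional covariances. Second moments also supply identification in Lewbel (2012), in a model with constant effects.

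To estimate $\theta$, let $\Pr(T=1\mid X)=\pi$ be known, and set $\Delta=(T-\pi)/\{\pi(1-\pi)\}$. From out-of-fold estimates $\hat\mu_t,\hat\nu_t$, form
$$R^M=M-\hat\mu_T,\quad R^Y=Y-\hat\nu_T,\quad \hat Z=(\hat\mu_0,\hat\tau_M)^\top,\quad I=\Big(\frac{1-T}{1-\pi},\,\Delta\Big)^{\!\top}R^M .$$
With $h(z)=(1,z_2,z_2^2,z_1,z_1z_2)^\top$, solve the following linear equations for $\beta\in\mathbb R^2$ and $c\in\mathbb R^5$, summing over the sample:
$$\sum(1,\hat\tau_M)^\top\big\{\hat\nu_1-\hat\nu_0+\Delta R^Y-\beta_1-\beta_2(\hat\tau_M+\Delta R^M)\big\}=0, \tag{4}$$
$$\sum h(\hat Z)\big\{\Delta R^YR^M-c^\top\big(h(\hat Z)+\partial h(\hat Z)I\big)\big\}=0. \tag{5}$$
The estimator is $\hat\theta=\hat\beta-\hat\delta$, where $\hat\delta=(\hat c_4,\hat c_5)^\top$.

**Proposition 1 (Asymptotic normality).** *Take $n$ i.i.d. observations from this structure and a fixed number of equal folds. Suppose that the four regressions, their estimates and $\mathbb E[Y^4+M^4\mid X]$ are uniformly bounded. Suppose the largest $L_2$ errors $\epsilon_M,\epsilon_Y$ of the mediator and outcome regressions satisfy*
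$$\epsilon_Y=o_p(1),\qquad \epsilon_M(\epsilon_M+\epsilon_Y)=o_p(n^{-1/2}).$$
*Then $\sqrt n(\hat\theta-\theta,\hat\delta-\delta)$ has a centred normal limit. The sandwich estimator based on (4)–(5) consistently estimates its covariance.*

## 4 The Seven Scenarios Revisited

With their calibration constants held fixed, all seven scenarios of Faleh et al. (2026) have the form (1). The pair $(\mu_0,\tau_M)$ has a density, because $\tau_M$ is a nonconstant analytic function of two scores and $\mu_0$ is strictly monotone in a third. In the table, $\kappa$ and $\gamma$ are their loadings of the latent variable in the mediator and outcome equations.

| Scenario | $A_0(w)$ | $A_1(w)$ | $(\delta_1,\delta_2)$ |
|---|---|---|---|
| A, B, C, E, Wtau | $(1,0)$ | $(1,1)$ | $(0,0)$ |
| D, Dsmall | $(1,0)$ | $(1,1+\kappa w)$ | $(0,\gamma\kappa)$ |

None of these maps is conical, and the two mean slopes span $\mathbb R^2$. Theorems 1 and 3 therefore identify $\mu$ in every scenario, within the polynomial model with $s=0$. The analyst need not know the representation, the latent laws or the degree of the response curves. The bias $\gamma\kappa$ reported for D and Dsmall is exactly the coefficient of $\mu_0\tau_M$ in (3).

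## 5 Discussion

### 5.1 Summary of findings

Under NEH, the learned representation governs precision. Under Assumptions 1–4, it can also provide identification when NEH fails. For generic first stages, the deciding quantity is $r-q-2s$. A surplus of one identifies polynomial curves, and a surplus of two identifies nonparametric curves under full support.

### 5.2 Limitations and future research

**Assumptions.** Our model and NEH are not nested. NEH lets confounding vary freely with covariates, whereas Assumption 3 limits that variation. The dimension $r$ describes the data-generating process, so adding irrelevant features does not help.

**Genericity.** Theorem 1 has no exceptional set, but Theorem 2(c) does. Its proof does not cover, for example, a latent $W_1$ that is uniform on a cube and independent of $V_1$. We do not know whether the conclusion holds for all densities.

**Estimands and estimation.** We obtain natural effects only when there is no interaction. Rates of estimation are established only for model (1), and finite-sample performance remains to be studied.

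## A Detailed Derivation: Identification

### A.1 Reduction to a conditional moment equation

Take two equivalent structures in the same model, and mark the second with tildes. Suppose $Z=c+L\tilde Z$. This includes the case of a known representation, where $c=0$ and $L$ is the identity. The matrix $L$ is surjective because $Z$ has a density.

**Step 1 (The laws of the heads).** This is the classical moment argument for random coefficients (cf. Beran and Millar, 1994). For each $k$, the polynomials
$$\mathbb E(\tilde V_t+\tilde a_t^\top\tilde z)^k\quad\text{and}\quad \mathbb E\big(V_t+a_t^\top(c+L\tilde z)\big)^k$$
both equal $\mathbb E[M^k\mid X,T=t]$ at $\tilde z=\tilde Z$. They agree on a set of positive measure, so their coefficients agree.

Hence $\tilde\alpha_t$ has the same mixed moments as $(V_t+a_t^\top c,L^\top a_t)$. The exponential moment condition gives equality in law. This transformation of $\alpha_t$ is injective. After inverting it, both structures have $M(t)=V_t+a_t^\top Z$, with the same law of $\alpha_t$.

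**Step 2 (Fixing the modifiers).** The subspace
$$N=L\big(\ker(\Gamma L)\cap\ker\tilde\Gamma\big)$$
has codimension at most $2s$. Choose a subspace $\tilde N\subset\ker(\Gamma L)\cap\ker\tilde\Gamma$ that $L$ maps bijectively onto $N$.

Condition on the component of $\tilde Z$ orthogonal to $\tilde N$. For almost every value of this component, $\Gamma Z$ and $\tilde\Gamma\tilde Z$ are fixed, and $Z$ has a density on an affine space $z_*+N$. In the nonparametric model, this density is positive almost everywhere.

**Step 3 (The equation).** At these fixed values, put $D_t(m)=H_t-\tilde H_t$, suppressing its dependence on $\alpha_t$. Write $M_z=V_t+a_t^\top z$. Equality of the regressions $\mathbb E[Y\mid X,M,T=t]$ gives
$$\mathbb E[D_t(M_z)\mid M_z]=\tilde g(X)-g(X)\quad\text{at }z=Z .$$
Taking means shows that $\tilde g(X)-g(X)=G_t(Z)$, where $G_t(z)=\mathbb ED_t(M_z)$.

We claim that $G_0=G_1=:G$ on $z_*+N$, and that
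$$\mathbb E\big[\{D_t(M_z)-G(z)\}f(M_z)\big]=0 \tag{6}$$
for all $z\in z_*+N$ and all Borel $f$ of polynomial growth.

In the polynomial model, $G_0$ and $G_1$ are polynomials that agree on a set of positive measure. For $f(m)=m^k$, the left side of (6) is also a polynomial in $z$, so it vanishes everywhere. For fixed $z$, the left side defines a signed measure with an exponential moment. All its moments vanish, so it is zero.

In the nonparametric model, the identities hold for almost every $z$ and bounded continuous $f$. Dominated convergence extends them to every $z$, so the signed measure is again zero.

**Step 4 (What remains).** Since $\mu-\tilde\mu=\mathbb ED_t(m)-G(Z)$, it suffices to show that $G$ is constant and that $\mathbb ED_t(m)$ equals this constant for all $t,m$.

In the next subsection we replace $\alpha_t$ by $(V_t+a_t^\top z_*,P_Na_t)$, and $D_t$ by its conditional expectation given this pair. This preserves $\mathbb ED_t(m)$, polynomial form and the bounds of Assumption 3. Equation (6) then holds for $z\in N$.

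### A.2 Three uniqueness lemmas

Within an arm we omit $t$, and write $\rho=|a|$ and $u=a/\rho$.

**Lemma 1.** *Suppose $D_0,D_1$ are polynomials and $a_0,a_1\ne0$ almost surely. If no line through the origin contains both $a_0$ and $a_1$ almost surely, then $G$ is constant.*

*Proof.* Let $b_1=\sup_{|m|\le1}|D(m)|$, which is integrable. Taking $f=\mathbf 1_{[-1,1]}$ in (6) gives
$$|G(z)|\Pr(|M_z|\le1)\le\mathbb E\big[b_1\mathbf 1\{|M_z|\le1\}\big].$$
Average over $z=R\xi$, where $\xi$ is an independent standard normal vector in $N$. The right side is at most $\mathbb E[b_1\min\{1,(R\rho)^{-1}\}]$, which tends to zero as $R\to\infty$. The left side equals
$$\mathbb E\int_{-1}^1\frac1\rho\,\phi\Big(\frac{m-V}{R\rho}\Big)\,\frac1R\,\mathbb E_\xi\Big|G\Big(\frac{m-V}{\rho}u+R\xi_\perp\Big)\Big|\,dm ,$$
where $\phi$ is the standard normal density and $\xi_\perp$ is the projection of $\xi$ onto $a^\perp$.

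If the polynomial $G$ is nonconstant on the hyperplane $\{a^\top z=m-V\}$, the integrand has a positive lower limit. By Fatou's lemma, $G$ is constant on this hyperplane for almost every $(\alpha,m)$.

Thus, for almost every $a$, the derivatives of $G$ along $a^\perp$ vanish on a set of positive measure, and hence identically. Across the two arms, this holds for two nonparallel vectors $a$. Their orthogonal complements span $N$. ∎

Once $G$ is constant, we subtract it from $D$ and assume $G=0$.

**Lemma 2.** *Suppose $G=0$, $D$ is a polynomial and $a\ne0$ almost surely. If the conditional law of $\rho$ given $u$ is almost surely singular with respect to Lebesgue measure, then $D=0$ almost surely.*

*Proof.* Write $D(m)=\sum_{k=0}^KB_k(m-V)^k$, where the $B_k$ are functions of $\alpha$. Fix $\omega\neq0$. Taking $f(m)=e^{i\omega m}$ and $z=\xi/\omega$ in (6) gives
$$\sum_k\omega^{-k}\,\mathbb E\big[B_ke^{i\omega V}(a^\top\xi)^ke^{ia^\top\xi}\big]=0,\qquad \xi\in N .$$
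Let $F(\rho u)=\chi(u)\varphi(\rho)$, with $\chi$ smooth on the sphere and $\varphi\in C_c^\infty(0,\infty)$. Integrate the last display against the Fourier transform of $F$. Fubini's theorem applies because $\mathbb E|B_k|\rho^k<\infty$. Since $\rho^k\partial_\rho^ke^{ia^\top\xi}=(ia^\top\xi)^ke^{ia^\top\xi}$, we obtain
$$\mathbb E\Big[\chi(u)\sum_k(i\omega)^{-k}B_ke^{i\omega V}\rho^k\varphi^{(k)}(\rho)\Big]=0 .$$

Let $\chi$ vary, and let $\varphi$ range over a countable dense family. For almost every $u$, the finite measures
$$\gamma_k(d\rho)=(i\omega)^{-k}\rho^k\,\mathbb E[B_ke^{i\omega V}\mid\rho,u]\,\Pr(d\rho\mid u)$$
then satisfy $\sum_k(-1)^k\gamma_k^{(k)}=0$ as distributions on $(0,\infty)$.

If $K=0$, this says $\gamma_0=0$. If $K\ge1$, integrate $K$ times. This expresses $\gamma_K$ as a polynomial plus iterated primitives of measures, so $\gamma_K$ is absolutely continuous. It is also singular, and therefore zero.

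It follows that $\mathbb E[B_ke^{i(\omega V+a^\top\xi)}]=0$ for all $\xi$ and all $\omega\ne0$. Continuity includes $\omega=0$, so $B_K=0$ almost surely. Induction on $K$ completes the proof. ∎

**Lemma 3.** *Suppose $G=0$, and $a$ lies almost surely in a Borel set that excludes zero and meets each line through the origin at most once. Then $D=0$ almost surely, whether or not it is a polynomial.*

*Proof.* Fix $f\in C_c^\infty(\mathbb R)$ and set $F(x)=D(V+x)f(V+x)$. By Assumption 3, the $L_2$ norms of $F$ and $F'$ have finite expectation. Hence
$$F(x)=\int\hat F(\omega)e^{i\omega x}\,d\omega,\qquad \mathbb E\int|\hat F(\omega)|\,d\omega<\infty .$$
Equation (6) says that $\mathbb E\int\hat F(\omega)e^{i\omega a^\top z}d\omega=0$ for all $z\in N$. The finite measure $\mathbb E[\hat F(\omega)\mid a]\,d\omega\Pr(da)$ therefore has zero image under $(\omega,a)\mapsto\omega a$. This map is injective off a null set, so the measure itself is zero.

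Integrating against $e^{i\omega x}\chi(a)$, for bounded $\chi$, gives
$$\mathbb E[D(V+x)f(V+x)\chi(a)]=0 .$$
As $f$ and $\chi$ are arbitrary, $D(V+x)=0$ almost surely for each $x$. Continuity in $x$ finishes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1 (Sufficiency).** Let $A=P_NA_t$, and let $j$ be the maximal rank of $\partial A$. Since $A$ is polynomial and not conical, there is an open set of full measure on which $\partial A$ has rank $j$ and $[A,\partial A]$ has rank $j+1$. In particular, $A\neq0$ there.

By the constant rank theorem, the image of this set is covered by countably many $j$-dimensional manifolds to which the radial direction is nowhere tangent. On each of them $a\mapsto a/|a|$ is an immersion, hence locally injective. Each ray therefore meets their union in a countable set, so the law of $\rho$ given $u$ is singular.

A nonconstant polynomial map into a line through the origin is conical. Conditions (i) and (ii) thus rule out a common line for the two arms. Lemmas 1 and 2 now give identification.

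**Step 2 (Constructing equivalent structures).** Fix an arm $t$. Let $H(m)$ and $\tilde H(m)$ be functions of $(V,W,\Gamma z)$ and $(V,W,\tilde\Gamma z)$, respectively, with the regularity in Assumption 3. Suppose $H(M_z)$ and $\tilde H(M_z)$ are bounded by some $\sigma(z)>0$, and
$$\mathbb E\big[\{H(M_z)-\tilde H(M_z)\}f(M_z)\big]=0\quad\text{for all }z\text{ and }f\in C_c^\infty. \tag{7}$$

Take the latent variables of the two arms independent of each other and of $(X,T)$. Given $(X,T)$ and the latent variables, draw $Y^*\in\{-\sigma(Z),\sigma(Z)\}$ with mean $H(M(t))$. Set
$$Y(t,m)=Y^*+H(m)-H(M(t)),\qquad Y(1-t,m)=0 .$$
Assumption 3 holds with $g=0$, after averaging $H$ given $\alpha_t$. Build a second structure from $\tilde H$ in the same way.

A law on two given points is determined by its mean, so (7) makes the structures equivalent. Their values of $\mu(t,m,X)$ are $\mathbb EH(m)$ and $\mathbb E\tilde H(m)$, evaluated at $z=Z$.

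**Step 3 (Necessity of (i)).** Split $N^\perp$ into orthogonal subspaces $E_1,E_2$ of dimension at most $s$, with coordinates $\Gamma z$ and $\tilde\Gamma z$. Suppose $P_NA$ is conical in arm $t$.

Choose an open set $O\subset\Omega$ on which $P_N\partial A$ has constant rank. The pseudoinverse gives a smooth vector field $\eta$ on $O$ with $P_N\partial A\,\eta=P_NA$. We can then write
$$\partial A\,\eta=A+\gamma_1+\gamma_2,\qquad \gamma_j(w)\in E_j .$$
Take $\psi\in C_c^\infty(\mathbb R\times O)$ with $\int\psi=1$, and define
$$B=\frac{\partial_v\psi}{p_t},\qquad C=-\frac{\operatorname{div}_w(\eta\psi)}{p_t},$$
$$H(m)=C+B(m-V)+B\gamma_1^\top z,\qquad \tilde H(m)=-B\gamma_2^\top z .$$
Compact support gives the bounds required in Step 2. Also, $H(M_z)-\tilde H(M_z)=C+B\zeta$, where $\zeta=(\partial A\,\eta)^\top z$. Integration by parts verifies (7):
$$\int\{-\operatorname{div}_w(\eta\psi)+\zeta\,\partial_v\psi\}f(M_z)\,dv\,dw=\int\psi\,(\zeta-\zeta)f'(M_z)\,dv\,dw=0 .$$
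We have $\mathbb E[B\mid W]=0$, $\mathbb EC=0$ and $\mathbb E[BV]=-1$. Hence $\mathbb EH(m)=1$, whereas $\mathbb E\tilde H(m)=0$.

In the first structure, now replace $Y(1-t,m)$ by $B\{m-M(1-t)\}$. This changes neither the observed data nor the conditional mean given $(X,\alpha_{1-t})$. Both structures are then linear and without interaction. Their direct effects differ by one and their total effects agree, so their indirect effects differ too.

**Step 4 (Necessity of (ii)).** Suppose $P_NA_t=\rho_tu$ for a fixed vector $u$ and constants $\rho_t$. By Step 3 we may assume $\rho_t\ne0$. The outcomes
$$Y(t,m)=\frac{m-V_t-(P_{E_1}a_t)^\top Z}{\rho_t},\qquad \tilde Y(t,m)=u^\top Z+\frac{(P_{E_2}a_t)^\top Z}{\rho_t}$$
satisfy Assumption 3 and coincide at $m=M(t)$. Their mediator effects are $1/\rho_t$ and $0$. ∎

## B Generic First Stages

### B.1 Dimension counts

We use a standard fact about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). Suppose $S\subset\mathbb R^l\times\mathbb R^k$ is semialgebraic and every slice $\{x:(x,y)\in S\}$ has codimension greater than $k$. Then the projection of $S$ onto $\mathbb R^l$ is Lebesgue-null.

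**Lemma 4.** *For almost every $A$ of degree at most $d$, where $d\ge2r^2+1$:*

*(i) for every surjective linear $P:\mathbb R^r\to\mathbb R^{q+1}$, the polynomial $\det[PA,P\partial A]$ is nonzero;*

*(ii) for every surjective linear $P:\mathbb R^r\to\mathbb R^{q+2}$, the following set is null:*
$$\mathcal B=\{w:\ PA(w)=\lambda PA(w')\text{ for some }w'\ne w,\ \lambda\in\mathbb R\}.$$

*Proof.* Let $j=r^2+1$. Polynomials of degree at most $2j-1$ can interpolate arbitrary values at $2j$ points, or arbitrary values and gradients at $j$ points. A surjective $P$ has at most $r^2$ entries.

For (i), fix $j$ distinct points. For fixed $P$, the determinants at these points are nonzero polynomials in disjoint sets of linear coordinates of $A$. Their common zero set has codimension at least $j>r^2$.

For (ii), the set $\mathcal B$ is semialgebraic, so it has nonempty interior unless it is null. In that case, choose rational points $w_1,\dots,w_j\in\mathcal B$ successively, with partners $(w_i',\lambda_i)$. Take each $w_i$ different from all earlier points and partners.

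The equations $PA(w_i)=\lambda_iPA(w_i')$ impose $j(q+2)$ linear conditions on $A$. They are independent, because each involves evaluation at a new point. For a fixed rational tuple, the parameters $P,w_i',\lambda_i$ number at most $r^2+j(q+1)<j(q+2)$. A countable union over rational tuples completes the proof. ∎

Choose $e_0\ge1$ such that
$$\binom{e_0+q+1}{q+1}>\binom{de_0+q}{q}. \tag{8}$$
This is possible because the left side has higher degree in $e_0$.

**Lemma 5.** *Let $r\ge q+1$, and let $A_1$ satisfy Lemma 4(i). For generic $p_1$, Condition R holds. Moreover, there is a $k_0$ such that, for every $z\in\mathbb R^r$, the matrix*
$$\Big(\mathbb E\big[W_1^\gamma\,f_k^{(i)}(M_z)\big]\Big),\qquad f_k(m)=m^k, \tag{9}$$
*has full column rank. Its rows are indexed by $0\le k\le k_0$, and its columns by $0\le i\le e_0$ and multi-indices $|\gamma|\le de_0$.*

*Proof.* We work in the space of moment vectors of order at most $d(k_0+e_0)$. Suppose a space of real or complex polynomials in $(v,w)$ has dimension $j$ modulo constants. The moment vectors giving all its members mean zero form a set that is empty or has codimension at least $j$.

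Failure of the rank condition gives a point $z$ and polynomials $b_0,\dots,b_{e_0}$ of degree at most $de_0$, not all zero, such that
$$\sum_ib_i(w)f^{(i)}\big(v+A_1(w)^\top z\big)$$
has mean zero for every polynomial $f$ of degree at most $k_0$. If this expression is constant, fix a $w$ where some $b_i(w)\ne0$ and differentiate in $v$. Then $f$ solves a nontrivial linear differential equation of order at most $e_0+1$. For fixed $(z,b)$, the codimension is thus at least $k_0-e_0$.

For Condition R, note that the components of $A_1$ are linearly independent, by Lemma 4(i). Hence, for complex $z\ne z'$, the expression $f(v+A_1^\top z)-f(v+A_1^\top z')$ is constant only if $\deg f\le1$. Equality of the moments at $z$ and $z'$ has codimension at least $k_0-1$.

For complex $z\ne0$, the polynomial $A_1^\top z$ is nonzero. If it is constant, its mean is nonzero. Otherwise its first $k_0$ powers are independent modulo constants, giving codimension at least $k_0$.

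In all three cases, the number of parameters does not depend on $k_0$. Taking $k_0$ large proves the lemma. ∎

### B.2 Proof of Theorem 2

**Step 1 (Parts (a) and (b)).** For (a), let $N$ be spanned by the first $\max(r-2s,0)\le q$ coordinates. For almost every $A_t$, the Jacobian $P_N\partial A_t$ maps onto $N$ almost everywhere. Thus $P_NA_t$ is conical, and Theorem 1 applies.

For (b), every relevant $N$ has dimension at least $q+1$. Lemma 4(i) shows that $P_NA_t$ is neither conical nor constant. Theorem 1 applies again.

**Step 2 (An annihilating operator).** For (c), start from (6), where now $\dim N\ge q+2$. Take any $(q+2)$-dimensional subspace $N'\subset N$, and put $A=P_{N'}A_1$.

By (8), some nonzero homogeneous polynomial $Q$ on $N'$ satisfies $Q\circ A=0$. Choose one of minimal degree $e$, so that $1\le e\le e_0$.

The polynomials $(\partial_lQ)\circ A$, $l=1,\dots,q+2$, are linearly independent. Otherwise, minimality gives a direction $u\ne0$ with $\partial_uQ=0$. Then $Q$ restricts to a nonzero polynomial on the $(q+1)$-dimensional space $N'\cap u^\perp$, and vanishes on the cone generated by the projection of $A$ onto that space. This is impossible, since the cone has nonempty interior by Lemma 4(i).

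**Step 3 (Constancy of $G$).** Work on any translate of $N'$ inside $z_*+N$. For smooth $F$,
$$Q(\partial)F(M_z)=Q(A(W_1))\,F^{(e)}(M_z)=0 .$$
By mollification, $Q(\partial)F(M_z)=0$ also holds distributionally for continuous $F$. Apply this to $F=D_1f_k$, take expectations and use (6):
$$Q(\partial)\big\{G(z)\,\mathbb Ef_k(M_z)\big\}=0 .$$
Leibniz's rule gives
$$\sum_{|\beta|\le e}\frac{\partial^\beta G}{\beta!}\,\mathbb E\Big[(\partial^\beta Q)(A(W_1))\,f_k^{(e-|\beta|)}(M_z)\Big]=0 . \tag{10}$$

Define distributions $G_{i\gamma}$ by expanding in powers of $w$:
$$\sum_{|\beta|=e-i}\frac{(\partial^\beta Q)(A(w))}{\beta!}\,\partial^\beta G=\sum_\gamma w^\gamma G_{i\gamma},$$
with $G_{i\gamma}=0$ for $i>e$. Equation (10) says that the matrix (9) annihilates the vector $(G_{i\gamma})$. By Lemma 5, this matrix has a smooth left inverse, so every $G_{i\gamma}$ is zero.

The case $i=e-1$ gives $\sum_l(\partial_lQ)(A(w))\,\partial_lG=0$ for all $w$. By Step 2, all derivatives of $G$ along $N'$ vanish. Since $N'$ and its translate were arbitrary, $G$ is constant.

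Lemma 4(ii) now supplies the hypothesis of Lemma 3 in both arms. This proves (c).

**Step 4 (Sharpness).** Let $r=q+2s+1$. Partition $z=(z_0,z_1,z_2)$ and $A_1=(A^0,A^1,A^2)$ into blocks of sizes $q+1,s,s$. Consider maps for which there are distinct $w_*,w_*'\in\Omega$ and $\lambda_*>1$ with
$$A^0(w_*')=\lambda_*A^0(w_*),$$
and with $[A^0,\partial A^0]$ invertible at both points. This set of maps is nonempty by interpolation, and open by the implicit function theorem.

The same theorem gives a diffeomorphism $\iota:O\to O'$ between disjoint neighbourhoods of the two points, and a smooth $\lambda>1$, with $A^0(\iota w)=\lambda(w)A^0(w)$. For $j=1,2$, put
$$\eta_j(w)=A^j(\iota w)/\lambda(w)-A^j(w).$$
Take a nonzero $\psi\ge0$ in $C_c^\infty(\mathbb R^2\times O)$. For $w\in O$, define
$$H(m,v,\iota w,z_1)=\frac{\psi\big(m,\,(m-v)/\lambda-\eta_1^\top z_1,\,w\big)}{p_1(v,\iota w)\,|\det\partial\iota(w)|},\qquad \tilde H(m,v,w,z_2)=\frac{\psi\big(m,\,m-v+\eta_2^\top z_2,\,w\big)}{p_1(v,w)} .$$
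Set $H=0$ off $O'$ and $\tilde H=0$ off $O$. For each $z$, both functions and their $m$-derivatives are bounded.

Changing variables from $v$ to $m=M_z$, we find that $\mathbb E[H(M_z)f(M_z)]$ and $\mathbb E[\tilde H(M_z)f(M_z)]$ both equal
$$\iint\psi\big(m,\,A_1(w)^\top z+\eta_2^\top z_2,\,w\big)f(m)\,dm\,dw .$$
Thus (7) holds. However,
$$\mathbb EH(m)-\mathbb E\tilde H(m)=\iint\{\lambda(w)-1\}\psi(m,x,w)\,dx\,dw$$
is positive for some $m$. Step 2 of Appendix A.3 gives equivalent structures with different $\mu$. ∎

### B.3 Proof of Theorem 3

**Step 1 (A rational relation).** Over $\mathbb C$, an injective polynomial map is birational onto the Zariski closure of its image (Harris, 1992, Proposition 7.16). Hence
$$z=\mathbf p(\mathbf m(z))/\kappa(\mathbf m(z))$$
for polynomials $\mathbf p,\kappa$ with $\kappa\circ\mathbf m\not\equiv0$.

Let $\tilde{\mathbf m}$ be the moment map of the equivalent structure, so that $\mathbf m(Z)=\tilde{\mathbf m}(\tilde Z)$. Because $Z$ has a density, the denominator is nonzero almost surely. Thus $Z=R(\tilde Z)$, where $R=(\mathbf p\circ\tilde{\mathbf m})/(\kappa\circ\tilde{\mathbf m})$.

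The rational identity $\mathbf m\circ R=\tilde{\mathbf m}$ holds on a real set of positive measure. It therefore holds at every complex point where $R$ is defined.

**Step 2 (The relation is affine).** Condition R(ii), homogeneity and compactness give
$$\max_{t,k}|\mathbb E(a_t^\top z)^k|^{1/k}\ge\epsilon|z|\quad\text{on }\mathbb C^r$$
for some $\epsilon>0$. The remaining terms of $\mathbf m_{tk}$ have degree below $k$, so
$$|z|\le C\big(1+\max_{t,k}|\mathbf m_{tk}(z)|^{1/k}\big).$$
Since $\tilde{\mathbf m}_{tk}$ has degree at most $k$, we obtain $|R(\tilde z)|\le C'(1+|\tilde z|)$. By Riemann's extension theorem $R$ extends to an entire map, and by Liouville's theorem it is affine. Taking real parts gives $Z=c+L\tilde Z$.

This is the only relation between the representations used in Appendix A.1, so the identification proofs apply unchanged. Finally, Condition R holds with $k_0=1$ when the mean slopes span $\mathbb R^r$, and it holds generically by Lemma 5. ∎

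## C Inference and Asymptotic Properties

We prove Proposition 1 by the cross-fitting argument of Chernozhukov et al. (2018).

**Step 1 (Equations (2) and (3)).** In model (1), $H_t=u_t(\alpha_t)+b_t(\alpha_t)m$, where $b_t=\mathbb E[B\mid X,\alpha_t]$. Therefore
$$\nu_t=g+\mathbb Eu_t+\theta_2\mu_0+\mathbb E[BV_t]+\tau_M\mathbb E[BL_t].$$
Subtracting the two arms gives (2). Similarly,
$$C_t=\mathbb E\big[\{u_t+b_t(\mu_0+L_t\tau_M+V_t)\}\{V_t+(L_t-t)\tau_M\}\mid X\big].$$
This equals $\mu_0\{\operatorname{Cov}(B,V_t)+\tau_M\operatorname{Cov}(B,L_t)\}$ plus a quadratic polynomial in $\tau_M$, which gives (3).

**Step 2 (Bias of the scores).** Condition on the training folds and on $X$, and evaluate the scores at the true $(\beta,c)$. The summand in (4) has mean zero by (2). For (5), we have $\mathbb E[I\mid X]=Z-\hat Z$ and
$$\mathbb E[\Delta R^YR^M\mid X]=C_1-C_0+(\nu_1-\hat\nu_1)(\mu_1-\hat\mu_1)-(\nu_0-\hat\nu_0)(\mu_0-\hat\mu_0).$$
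Since $h$ is quadratic,
$$h(\hat Z)+\partial h(\hat Z)(Z-\hat Z)=h(Z)+O(|Z-\hat Z|^2).$$
After averaging over $X$, equation (3) shows that the summand in (5) has mean $O\{\epsilon_M(\epsilon_M+\epsilon_Y)\}=o_p(n^{-1/2})$.

**Step 3 (The limit).** The stacked score is affine in $(\beta,c)$. By the boundedness and moment conditions, its coefficients differ from those at the true regressions by $O(\epsilon_M+\epsilon_Y)=o_p(1)$ in $L_2$.

Apply Chebyshev's inequality within each fold, together with Step 2. The normalized score sum then equals $n^{-1/2}\sum_i\Psi_i+o_p(1)$, where $\Psi_i$ is the score at the true regressions. The negative sample Jacobian converges in probability to
$$\mathcal J=\operatorname{diag}\Big(\mathbb E\big[(1,\tau_M)^\top(1,\tau_M)\big],\ \mathbb E\big[h(Z)h(Z)^\top\big]\Big),$$
which is invertible because $Z$ has a density. Hence
$$\sqrt n\,(\hat\beta-\beta,\ \hat c-c)\ \xrightarrow{d}\ \mathcal N\big(0,\ \mathcal J^{-1}\,\mathbb E[\Psi\Psi^\top]\,\mathcal J^{-1}\big).$$
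The same $L_2$ bounds, with consistency of $(\hat\beta,\hat c)$, show that the empirical second moment of the fitted scores converges in probability to $\mathbb E[\Psi\Psi^\top]$. The proposition follows because $(\hat\theta,\hat\delta)$ is a linear function of $(\hat\beta,\hat c)$. ∎
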